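# Online Epistemic Privacy: Which Secrets Does Differential Privacy Keep under Independent Priors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study epistemic privacy in online auditing, where the user knows the auditor's strategy. A database is a subset of $n$ possible records, the user regards the records as a priori independent, and the secret is an arbitrary property $A$ of the whole database. We ask how much confidence in $A$ the user can gain from an $\varepsilon$-differentially private strategy, in the worst case over priors, strategies, and transcripts.

The answer is governed by two combinatorial parameters, and the bounds do not otherwise depend on $n$. Let $k(A)$ be the largest size of an inclusion-minimal change that makes $A$ true. The supremum of the posterior-to-prior ratio is exactly $e^{\varepsilon k(A)}$ if $\varepsilon\ge\ln 2$ or if $A$ is monotone. In all other cases it lies between $e^{\varepsilon k(A)}$ and $2^{k(A)}$.

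Let $h(A)$ be the least number such that, whichever records are already known, some values of $h(A)$ further records would decide $A$. The additive gain is at most $(e^\varepsilon-1)h(A)2^{h(A)}$. Conversely, if $A$ is monotone and $h(A)$ is large, one noisy count with $\varepsilon=O(1/\log h(A))$ can move some user's confidence from 1% to 99%, and this order is optimal. It follows that a homomorphism-closed query is protected from such breaches, uniformly in the domain size, if and only if it is a union of conjunctive queries.

Categories and Subject Descriptors: H.2.0 [**Database Management**]: General; G.3 [**Probability and Statistics**]

General Terms: Security, Theory

Additional Key Words and Phrases: Online auditing, differential privacy, minimal intervals, certificates, sharp thresholds

## 1. Introduction

A privacy policy seldom stops at single records. A hospital may wish to hide that some member of its staff is infected, or that a chain of contacts leads from one ward to another. Such a secret is a property of the entire database, and it may depend on every record.

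Evfimievski, Fagin, and Woodruff [2010] developed a theory of such secrets. They call a property $A$ private, given the disclosure of $B$, when $P[A\mid B]\le P[A]$ for every admissible prior $P$. Only gains of confidence count as violations. Their auditor works retroactively, and their article closes by asking for an online version, in which the user knows how the auditor chooses her responses.

Online, the exact inequality is too strong. Posteriors average to the prior, so a strategy that never raises the user's confidence never changes it. We must allow some gain and bound its size. The least one could ask is that confidence in the presence or absence of any one record grow by a factor of at most $e^\varepsilon$. Against independent priors, this requirement is equivalent to $\varepsilon$-differential privacy. The question is then which other secrets such an auditor keeps.

Suppose that Alice receives a noisy count of the infected patients among $n$, and consider three secrets.

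- *Somebody is infected.* Her confidence grows by a factor of at most $e^\varepsilon$.
- *Everybody is infected.* Her confidence can grow by a factor of nearly $e^{\varepsilon n}$, but by an additive amount of only $O(\varepsilon)$.
- *Most patients are infected.* For large $n$, her confidence can go from almost 0 to almost 1.

All three secrets depend on all $n$ records, so group privacy gives the same bound $e^{\varepsilon n}$ for each. This article identifies what separates them.

### 1.1. Privacy Guarantees in Online Auditing

Kenthapadi et al. [2005] showed that an auditor's refusals leak information, so a guarantee must cover the whole transcript. Differential privacy [Dwork et al. 2006] does so. Its meaning for beliefs about a single record is well understood [Kasiviswanathan and Smith 2014; Kifer and Machanavajjhala 2014], and Ghosh and Kleinberg [2017] extended that analysis to correlated records. The Pufferfish framework of Kifer and Machanavajjhala permits arbitrary secrets, but does not determine which of them differential privacy protects.

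Two kinds of bounds address secrets that involve many records. Max-information bounds [Dwork et al. 2015] apply to every event, but their exponent grows with $n$. The bounds of Steinke et al. [2023] and Swanberg et al. [2025] are sharper and take the particular prior into account, but they require the attacker's success to be a sum of per-record terms. Swanberg et al. list the removal of this requirement as an open problem. Theorem 4.2 treats arbitrary events, in the worst case over product priors.

Our second main result belongs to the theory of thresholds. Friedgut [1999], Bourgain [1999], Hatami [2012], and Keevash et al. [2024] showed in various senses that a monotone property with a coarse threshold is approximately local. See Liu and Meng [2026] and Filmus and Minzer [2026] for approximation by narrow DNFs. These results fix a distribution and disregard an exceptional set of small measure. An auditor cannot disregard it, because another user's prior may be concentrated there. We obtain an exact combinatorial condition that covers all product distributions at once.

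### 1.2. Summary of Results

Section 2 sets up the model. Section 3 defines the *repair number* $k(A)$ and the *settling number* $h(A)$. Both are possibilistic, in that they refer only to which worlds are possible. The first is the largest dimension of a minimal interval, in the sense of Evfimievski et al. [2010, Section 4.1], from a world to $A$.

Section 4 treats relative gain. For every nonempty $A$, the worst posterior-to-prior ratio lies between $e^{\varepsilon k(A)}$ and $\max(2,e^\varepsilon)^{k(A)}$. For monotone $A$ it equals the lower bound. We also show that every strategy keeping this ratio bounded for a monotone $A$, differentially private or not, must answer the counting query with error of order $k(A)$. An upper bound independent of $n$ holds for $(\varepsilon,\delta)$-differential privacy as well.

Section 5 treats additive gain and the $\rho_1$-to-$\rho_2$ breaches of Evfimievski et al. [2003]. A bounded settling number is sufficient for protection of any property. For families of monotone properties we prove that it is also necessary.

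Section 6 applies both results to secrets given by homomorphism-closed queries.

As in the retroactive theory, a violation counts whenever the actual database has positive prior probability. The violating transcripts in our lower bounds may be unlikely under the user's own prior.

## 2. Worlds, Agents, and Strategies

*Worlds.* Let $\Omega=\{0,1\}^n$. We identify a world with the set of records present in it, and write $d(x,y)$ for Hamming distance. A property $A\subseteq\Omega$ is an *up-set*, or *monotone*, if it is closed under adding records.

A *product set* $S$ is obtained by fixing some coordinates and leaving the others *free*. The *restriction* $A|S$ is $A\cap S$, regarded as a property of the free coordinates. We write $A_{T\to b}$ for the restriction that fixes every coordinate in $T$ to $b$.

*Agents.* The user's prior is a product distribution $P$, with $p_i=P[\omega_i=1]$. The values 0 and 1 are allowed, so he may know some records already.

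*Strategies.* Fix the ways, possibly adaptive and randomized, in which the user asks queries and the auditor answers or refuses them. Each world $\omega$ then induces a distribution on a countable set of transcripts. Let $L_t(\omega)$ be the probability of transcript $t$. A user who knows the strategy and sees $t$ has posterior
$$P(\omega\mid t)=P(\omega)L_t(\omega)\,/\,\mathbf E_P[L_t].$$
We consider only transcripts for which the denominator is positive.

*Definition 2.1.* A strategy is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $L_t(x)\le e^\varepsilon L_t(y)$ for all $t$ whenever $d(x,y)=1$. Throughout, $\varepsilon>0$ and $K=e^\varepsilon$.

*Definition 2.2.* The *relative gain* and the *absolute gain* of a nonempty property $A$ are
$$\mathrm{Rel}_\varepsilon(A)=\sup\frac{P[A\mid t]}{P[A]},\qquad \mathrm{Abs}_\varepsilon(A)=\sup\big(P[A\mid t]-P[A]\big).$$
The suprema range over product priors with $P[A]>0$, over $\varepsilon$-DP strategies, and over transcripts. A *$\rho_1$-to-$\rho_2$ breach* consists of a product prior and a transcript with $P[A]\le\rho_1$ and $P[A\mid t]\ge\rho_2$.

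*Example 2.3.* *Randomized response* outputs $t\in\Omega$ with probability proportional to $K^{-d(t,\omega)}$. The *noisy count* outputs $|\omega|+Z$, where $\Pr[Z=z]$ is proportional to $K^{-|z|}$ for integers $z$. Both are $\varepsilon$-DP.

Let $P^\varepsilon$ be the product distribution with parameters $Kp_i/(1-p_i+Kp_i)$; it adds $\varepsilon$ to the log-odds of every record. It is the posterior after randomized response outputs $1^n$. It is also the posterior after a noisy count that is at least $|\omega|$ for every $\omega$ in the support of $P$.

In proving upper bounds we may assume $0<p_i<1$, by passing to the support of $P$. This is harmless because the parameters of Section 3 do not increase under restriction. The next lemma is standard; compare Ghosh and Kleinberg [2017] and Steinke et al. [2023].

**Lemma 2.4.** *Let $Q=P(\cdot\mid t)$ for an $\varepsilon$-DP strategy, and let $q_i=Q[\omega_i=1\mid\omega_1,\dots,\omega_{i-1}]$. Then*
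$$\frac{p_i}{K}\le q_i\le\frac{Kp_i}{1-p_i+Kp_i}\le Kp_i. \tag{1}$$
*Moreover, $Q[A]\le P^\varepsilon[A]$ for every up-set $A$.*

*Proof.* Given all other coordinates, the odds of $\omega_i=1$ under $Q$ are within a factor $K$ of $p_i/(1-p_i)$. So the bounds in (1) hold under that conditioning, and they survive averaging over the later coordinates.

For the last claim, generate samples of $Q$ and $P^\varepsilon$ one coordinate at a time from the same uniform random numbers. By (1), the first sample is a subset of the second. □

*Remark 2.5.* The last claim uses only the inequalities $L_t(\omega\cup\{i\})\le KL_t(\omega)$. These survive multiplication of $L_t$ by the indicator of a down-set. Hence our upper bounds for up-sets under $\varepsilon$-DP remain valid if the user also conditions on any number of exact negative answers to monotone queries.

Our upper bounds decompose the prior and the posterior over the same random product set.

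**Lemma 2.6.** *Let $P,Q$ be as in Lemma 2.4, and let $M\ge K$. Choose a product set $S$ by independently leaving coordinate $i$ free with probability $f_i=\min(1,Mp_i)$, and otherwise fixing it to 0. Define $P_S$ and $Q_S$ on $S$ by generating the coordinates in order. A free coordinate $i$ equals 1 with probability*
$$p_i/f_i=\max(p_i,1/M)\ \text{ under }P_S,\qquad q_i/f_i\ \text{ under }Q_S.$$
*Then $P=\mathbf E_S[P_S]$ and $Q=\mathbf E_S[Q_S]$.*

*Proof.* By (1) we have $q_i\le f_i$, so $Q_S$ is well defined. Decide whether coordinate $i$ is free just before generating it. Given the earlier coordinates, it then equals 1 with probability $f_i\cdot q_i/f_i=q_i$. The same computation applies to $P$. □

## 3. Two Possibilistic Parameters

The *interval* $I(y,x)$ is the smallest product set containing $y$ and $x$.

*Definition 3.1.* A world $x\in A$ is a *minimal repair* of a world $y$ if $I(y,x)\cap A=\{x\}$. The *repair number* $k(A)$ is the maximum of $d(y,x)$ over all such pairs, with $k(\varnothing)=0$.

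Thus changing $y$ into $x$ makes $A$ true, and no proper part of the change does. The term comes from Arenas et al. [1999].

*Definition 3.2.* Let $c(A)$ be the least number of coordinates that can be fixed so that $A$ becomes identically true or identically false. The *settling number* is $h(A)=\max_S c(A|S)$, over all product sets $S$.

In query complexity, $c$ is called minimum certificate complexity; see, for example, Tsang et al. [2013]. Neither $k$ nor $h$ increases under restriction. Neither changes when the values 0 and 1 of a coordinate are interchanged.

For an up-set $D$, let $a(D)$ be the least size of a member. Let $b(D)$ be the least size of a set $R$ with $D_{R\to0}=\varnothing$. A minimum over no candidates is $\infty$. Then
$$c(D)=\min\{a(D),b(D)\}.$$

**Proposition 3.3.** *For a nonempty up-set $A$, the number $k(A)$ is the largest size of a minimal member of $A$, and $h(A)\le k(A)$.*

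*Proof.* The minimal members are the minimal repairs of $\varnothing$. Conversely, let $x$ be a minimal repair of $y$, and let $z\subseteq x$ be a minimal member. Then $y\cup z\in I(y,x)\cap A$. Hence $x=y\cup z$ and $d(y,x)\le|z|$.

Every restriction of $A$ is therefore empty or has a member of size at most $k(A)$. This gives $h(A)\le k(A)$. □

*Example 3.4.* Let $n\ge3$ be odd.

| Property | $k$ | $h$ |
|---|---|---|
| Some record is present | 1 | 1 |
| All records are present | $n$ | 1 |
| Most records are present | $(n+1)/2$ | $(n+1)/2$ |
| The number of records is not 1 | 1 | 2 |
| The number of records is even | 1 | $n$ |

The next lemma is in the spirit of the satisfiability coding lemma of Paturi et al. [1997].

**Lemma 3.5 (Greedy Repair).** *Let $S$ be a product set that meets $A$. There are a map $\varphi:S\to A\cap S$ and, for each $x\in A\cap S$, a set $J(x)$ of at most $k(A)$ free coordinates, such that*
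$$\varphi^{-1}(x)=\{z\in S: z\text{ agrees with }x\text{ outside }J(x)\}.$$

*Proof.* Given $z$, scan the free coordinates in order. Keep the bit $z_i$ if the resulting prefix extends to a member of $A\cap S$, and flip it otherwise. Call the result $\varphi(z)$.

Let $J(x)$ consist of the free coordinates $i$ such that no member of $A\cap S$ agrees with $x$ before $i$ and differs from it at $i$. If $\varphi(z)=x$, every flipped coordinate lies in $J(x)$. If $z$ agrees with $x$ outside $J(x)$, induction along the scan gives $\varphi(z)=x$.

Finally, let $y$ be $x$ with all of $J(x)$ flipped. A second member of $A$ in $I(y,x)$ would first differ from $x$ at a coordinate of $J(x)$, which is impossible. So $x$ is a minimal repair of $y$, and $|J(x)|\le k(A)$. □

## 4. Relative Gain

We begin with a necessary condition that holds for every strategy.

**Proposition 4.1.** *Suppose that a strategy satisfies $P[A\mid t]\le G\cdot P[A]$ for all product priors and all transcripts. If $x$ is a minimal repair of $y$, then $L_t(x)\le G\,L_t(y)$ for all $t$.*

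*Proof.* Assume $L_t(x)>0$. Let $P$ start from $y$ and flip, independently with probability $\eta\in(0,1)$, each coordinate where $x$ and $y$ differ. The only member of $A$ in the support is $x$. Therefore
$$G\ge P[A\mid t]/P[A]=L_t(x)/\mathbf E_P[L_t].$$
As $\eta\to0$, the denominator tends to $L_t(y)$. □

Applied to the properties "$\omega_i=0$" and "$\omega_i=1$", this recovers the known fact that protecting every record forces differential privacy. Our first main theorem determines what else is protected.

**Theorem 4.2.** *For every nonempty $A\subseteq\{0,1\}^n$ and every $\varepsilon>0$,*
$$e^{\varepsilon k(A)}\le\mathrm{Rel}_\varepsilon(A)\le\max(2,e^\varepsilon)^{k(A)}.$$
*If $\varepsilon\ge\ln2$, or if $A$ is an up-set, then $\mathrm{Rel}_\varepsilon(A)=e^{\varepsilon k(A)}$.*

*Proof.* Write $k=k(A)$. Take a minimal repair $x$ of $y$ with $d(y,x)=k$. Under randomized response, $L_x(x)=K^kL_x(y)$. Proposition 4.1 gives the lower bound.

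For the upper bound, interchange 0 and 1 where necessary so that every $p_i\le1/2$. Apply Lemma 2.6 with $M=\max(2,K)$. Under the product distribution $P_S$, each free coordinate takes each value with probability at least $1/M$. If $S$ meets $A$, Lemma 3.5 therefore gives
$$1=\sum_{x\in A\cap S}P_S[\varphi^{-1}(x)]\le M^k\sum_{x\in A\cap S}P_S(x)=M^kP_S[A].$$
If $S$ misses $A$, then $Q_S[A]=0$. In both cases $Q_S[A]\le M^kP_S[A]$. Averaging over $S$ yields $Q[A]\le M^kP[A]$.

If $A$ is an up-set, leave the coordinates as they are and take $M=K$. The fixed coordinates of $S$ are all 0. So if $S$ meets $A$, it contains a minimal member of $A$. That member has at most $k$ records, each present under $P_S$ with probability at least $1/K$. Hence $P_S[A]\ge K^{-k}$, and we conclude as before. □

*Remark 4.3.* For $\varepsilon<\ln2$, the constant 2 cannot be reduced. Let $A$ say that $|\omega|$ is even or exceeds $n/2$, where $n\ge2$. Every neighbor of a nonmember is a member, so $k(A)=1$. Give each record log-odds $-\varepsilon/2$. As $n\to\infty$, we have $P[A]\to1/2$ and $P^\varepsilon[A]\to1$. The conjunction of $k$ copies on disjoint blocks has repair number $k$, and its relative gain tends to $2^k$.

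For monotone secrets, the repair number also determines how much noise any auditor needs.

**Corollary 4.4.** *Let $A$ be an up-set with $k=k(A)\ge1$, and let $G>1$. Consider strategies that publish an estimate of $|\omega|$ and satisfy $P[A\mid t]\le G\cdot P[A]$ for all product priors and transcripts.*

*(a) Every such strategy errs, on some database, by at least $k/2$ with probability at least $1/(1+G)$.*

*(b) Some such strategy has expected error at most $k/\ln G$ on every database.*

*Proof.* Let $x$ be a minimal member of size $k$, and let $T$ be the event that the estimate exceeds $k/2$. If (a) fails, then $T$ has probability above $G/(1+G)$ in world $x$ and below $1/(1+G)$ in world $\varnothing$. This contradicts Proposition 4.1.

For (b), use the noisy count with $\varepsilon=(\ln G)/k$ and apply Theorem 4.2. The expected error is $1/\sinh\varepsilon\le1/\varepsilon$. □

### 4.1. Approximate Differential Privacy

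Lemma 2.4 is not available for relaxed forms of differential privacy. We use an inequality that does not mention strategies at all. Its proof groups pairs of worlds by the interval they span, as in van den Berg and Fiebig [1987] and in the cancellation criterion of Evfimievski et al. [2010].

**Theorem 4.5.** *Let $k=k(A)$, and let $P$ be a product distribution with $P[A]>0$. For $f:\Omega\to[0,\infty)$, put $f^+(y)=\max\{f(x):d(x,y)\le k\}$. Then*
$$\mathbf E_P[f\mid A]\le2^k\,\mathbf E_P[f^+].$$

*Proof.* Draw $u$ and $v$ independently from $P$. We must show that
$$\mathbf E[1_A(u)f(u)]\le2^k\,\mathbf E[1_A(u)f^+(v)].$$
Condition on $S=I(u,v)$. For $z\in S$, let $z'$ be $z$ with every free coordinate flipped. The product $P(z)P(z')$ is constant on $S$, so $u$ is uniform on $S$, and $v=u'$. It suffices to prove
$$\sum_{x\in A\cap S}f(x)\le2^k\sum_{u\in A\cap S}f^+(u').$$
We may assume that $S$ meets $A$. Assign to each $x$ the world $u=\varphi(x')$ of Lemma 3.5. Then $d(x,u')=d(x',u)\le k$, so $f(x)\le f^+(u')$. Each $u$ is assigned at most $2^k$ times. □

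A strategy is *$(\varepsilon,\delta)$-DP* if $\Pr[T\mid x]\le e^\varepsilon\Pr[T\mid y]+\delta$ for all sets $T$ of transcripts whenever $d(x,y)=1$.

**Corollary 4.6.** *Let $k=k(A)$ and $G=(2e^\varepsilon)^k$. Fix an $(\varepsilon,\delta)$-DP strategy and a product prior with $P[A]>0$. Let $T$ be the set of transcripts with $P[A\mid t]>2G\cdot P[A]$. If the database is drawn from $P$, then*
$$\Pr[T]\le k\delta\qquad\text{and}\qquad\Pr[T\mid A]\le2Gk\delta.$$

*Proof.* Take $f(\omega)=\Pr[T\mid\omega]$. Applying the definition along a path of length at most $k$ gives $f^+\le e^{k\varepsilon}(f+k\delta)$. By Bayes' rule and Theorem 4.5,
$$2G\Pr[T]\le\Pr[T\mid A]\le G(\Pr[T]+k\delta).$$
Both claims follow. □

*Remark 4.7.* Suppose that records take values in arbitrary finite sets, and define $k(A)$ using $I(y,x)=\prod_i\{y_i,x_i\}$. Every interval is still a Boolean cube, so Proposition 4.1, Theorem 4.5, and Corollary 4.6 keep their proofs. In particular,
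$$e^{\varepsilon k(A)}\le\mathrm{Rel}_\varepsilon(A)\le(2e^\varepsilon)^{k(A)}.$$
For the lower bound, apply randomized response to the indicators of the events $\omega_i=x_i$.

## 5. Absolute Gain

A large relative gain may do no harm if the posterior remains tiny. We now ask when a user can move from doubt to near certainty.

### 5.1. A Sufficient Criterion

**Theorem 5.1.** *Let $A$ be nonempty and $h=h(A)$.*

*(a) $\mathrm{Abs}_\varepsilon(A)\le(e^\varepsilon-1)\,h\,2^h$.*

*(b) If $A$ is an up-set, then $P[A\mid t]\le2P[A]^\beta$ for all product priors and $\varepsilon$-DP strategies, where $\beta>0$ depends only on $h$ and $\varepsilon$.*

*Proof.* Assume $h\ge1$, since otherwise $A=\Omega$. Part (a) is trivial for $K>2$, so suppose first that $K\le2$.

Arrange that all $p_i\le1/2$, and apply Lemma 2.6 with $M=2$. Then $P_S$ is uniform on $S$. Under $Q_S$, a free coordinate equals 1 with conditional probability between $1/(2K)$ and $K/2$, by (1). So each of its values has conditional probability between $1-K/2$ and $K/2$. If $C$ is obtained from $S$ by fixing $m$ free coordinates, it follows that
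$$(2-K)^mP_S[C]\le Q_S[C]\le K^mP_S[C]. \tag{2}$$

Build a decision tree for $A|S$ in rounds. If the current restriction is constant, stop. Otherwise choose at most $h$ coordinates that have values making it constant, and read those coordinates. Under $P_S$, each round is the last with probability at least $\sigma=2^{-h}$. So the depth $m$ of the leaf reached is stochastically dominated by $hN$, where $N\ge1$ is geometric with success probability $\sigma$.

Sum the left inequality of (2) over the leaves outside $A$, using $(2-K)^m\ge1-m(K-1)$. This gives
$$Q_S[A]-P_S[A]\le(K-1)\,\mathbf E_{P_S}[m]\le(K-1)h2^h.$$
Averaging over $S$ proves (a).

For (b), define $\varepsilon_0$ by $e^{2h\varepsilon_0}=1+\sigma/2$. If $\varepsilon\le\varepsilon_0$, then $K\le2$ and
$$\mathbf E_{P_S}[K^{2m}]\le\mathbf E\big[(1+\sigma/2)^N\big]=\frac{2+\sigma}{1+\sigma}\le2.$$
The right inequality of (2) and the Cauchy–Schwarz inequality give $Q_S[A]\le\sqrt{2P_S[A]}$. By concavity,
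$$Q[A]\le\sqrt{2P[A]}. \tag{3}$$

For general $\varepsilon$, put $j=\lceil\varepsilon/\varepsilon_0\rceil$. Each term of the sequence $P,P^{\varepsilon/j},P^{2\varepsilon/j},\dots,P^\varepsilon$ is a product distribution. Each term after the first is a posterior of its predecessor under an $(\varepsilon/j)$-DP strategy. Applying (3) $j$ times gives $P^\varepsilon[A]\le2P[A]^{2^{-j}}$. Lemma 2.4 completes the proof. □

### 5.2. Necessity for Monotone Properties

For an up-set $D$, let $\mu_p(D)$ be its probability when each coordinate is present independently with probability $p$. We work with log-odds and put
$$F_D(\theta)=\mu_p(D),\qquad\text{where }p=1/(1+e^{-\theta}).$$
This function is smooth and nondecreasing.

**Theorem 5.2.** *For each $\gamma\in(0,1/2)$ there is a constant $C_\gamma$ with the following property. If $0<\varepsilon\le1$ and $A$ is an up-set with $h(A)>\exp(C_\gamma/\varepsilon)$, then some restriction $D$ of $A$ and some real $\theta$ satisfy*
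$$F_D(\theta)\le\gamma\qquad\text{and}\qquad F_D(\theta+\varepsilon)\ge1-\gamma.$$

We use one external result, a quantitative strengthening of Bourgain's theorem. We state it with the derivative of $\mu_p$, which equals the total influence by the Margulis–Russo formula.

**Theorem 5.3 (Keevash, Lifshitz, Long, and Minzer).** *For each $\gamma\in(0,1/2)$ there is $c_\gamma\ge1$ with the following property. Let $0<p\le1/2$ and $\kappa\ge1$. Let $D$ be an up-set with*
$$\gamma\le\mu_p(D)\le1-\gamma\qquad\text{and}\qquad p\,\tfrac{d}{dp}\mu_p(D)\le\kappa.$$
*Then some set $T$ of at most $c_\gamma\kappa$ coordinates satisfies $\mu_p(D_{T\to1})\ge\mu_p(D)+e^{-c_\gamma\kappa}$.*

*Proof.* See Keevash et al. [2024], Theorem 1.4 of the arXiv version. □

For the rest of the argument, suppose that the conclusion of Theorem 5.2 fails. That is, for every restriction $D$ of $A$ and every $\theta$,
$$F_D(\theta+\varepsilon)\ge1-\gamma\ \Longrightarrow\ F_D(\theta)>\gamma. \tag{4}$$
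We must bound $h(A)$. We first show that fixing a few coordinates moves the threshold a definite distance. By itself this gives a bound that grows with $\log n$. Two combinatorial steps then remove the dependence on $n$.

We shall use duality. The *dual* $D^*$ consists of the sets whose complements are not in $D$. It is an up-set, and $F_{D^*}(\theta)=1-F_D(-\theta)$. Duality interchanges $a$ with $b$, and fixing to 0 with fixing to 1. Condition (4) therefore holds for the restrictions of $A^*$ as well. In the next two lemmas, $D$ is a restriction of either $A$ or $A^*$.

**Lemma 5.4.** *There is a number $g$, depending only on $\gamma$ and $\varepsilon$, with $1\le g\le\exp(O_\gamma(1/\varepsilon))$, for which the following holds. If $F_D(-\varepsilon/2)>\gamma$ and $\ell>0$, then $F_{D_{T\to1}}(-\ell)>\gamma$ for some set $T$ with $|T|\le g\ell$.*

*Proof.* Put $\kappa=8/\varepsilon$, $\eta=e^{-c_\gamma\kappa}$, and $g_0=4c_\gamma\kappa/\eta^2$. We claim that if $\theta\le-\varepsilon/2$ and $F_D(\theta)>\gamma$, then fixing at most $g_0$ coordinates to 1 yields a restriction $E$ with $F_E(\theta-\varepsilon/2)>\gamma$.

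Let $U=[\theta,\theta+\varepsilon/2]$, and start with $E=D$. Fixing coordinates to 1 never decreases $F_E$ at any point. As long as $F_E(\theta+\varepsilon/2)<1-\gamma$, we thus have $\gamma<F_E<1-\gamma$ throughout $U$, and we perform the following step.

Choose $\theta_0\in U$ to maximize $F_E(\theta_0)-4\theta_0/\varepsilon$. Comparison with the left endpoint shows that $\theta_0<\theta+\varepsilon/4$. By maximality,
$$F_E(\theta_0+u)\le F_E(\theta_0)+4u/\varepsilon\qquad(0\le u\le\varepsilon/4). \tag{5}$$
In particular, $F_E'(\theta_0)\le4/\varepsilon$. The probability $p$ corresponding to $\theta_0$ is at most $1/2$, and $F_E'(\theta_0)=p(1-p)\frac{d}{dp}\mu_p(E)$. So Theorem 5.3 applies with our $\kappa$.

We obtain $\widetilde E$ from $E$ by fixing at most $c_\gamma\kappa$ coordinates to 1, with $F_{\widetilde E}(\theta_0)\ge F_E(\theta_0)+\eta$. Since $F_{\widetilde E}$ is nondecreasing, (5) gives
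$$\int_U(F_{\widetilde E}-F_E)\ \ge\ \int_0^{\eta\varepsilon/4}(\eta-4u/\varepsilon)\,du=\eta^2\varepsilon/8.$$
Replace $E$ by $\widetilde E$. This ends the step.

The integral of $F_E$ over $U$ lies in $[0,\varepsilon/2]$, so there are at most $4/\eta^2$ steps. At the end, $F_E(\theta+\varepsilon/2)\ge1-\gamma$, and (4) proves the claim.

Now apply the claim $\lceil2\ell/\varepsilon\rceil-1$ times, starting at $\theta=-\varepsilon/2$. This proves the lemma with $g=2g_0/\varepsilon$. □

The next lemma says that if members of size at most $s$ survive every small deletion, then there is a member of size polylogarithmic in $s$.

**Lemma 5.5.** *Let $s\ge2$ be an integer and $r=\lceil g\ln(s/\gamma)\rceil$. If $a(D_{R\to0})\le s$ for every set $R$ of at most $r$ coordinates, then $a(D)\le r(r+2)$.*

*Proof.* We first reduce the number of coordinates by a bounded search tree. Each node is a set $R$ with $|R|\le r$. It is labeled by a member $x_R$ of $D$ that has size at most $s$ and avoids $R$. The root is $\varnothing$. If $|R|<r$, the children of $R$ are the sets $R\cup\{i\}$ for $i\in x_R$. Let $W$ be the union of the labels, so that $|W|\le s^{r+2}$.

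Every set $R_0$ of at most $r$ coordinates is avoided by some label. To find it, start at the root. While the current label meets $R_0$, move to a child given by an element of the intersection. The current node is a growing subset of $R_0$, so the walk ends at such a label.

Let $E$ be $D$ with all coordinates outside $W$ fixed to 0. We show that $F_E(-\varepsilon/2)>\gamma$.

Suppose not. Then (4) gives $F_E(\varepsilon/2)<1-\gamma$, that is, $F_{E^*}(-\varepsilon/2)>\gamma$. Apply Lemma 5.4 to $E^*$ with $\ell=\ln(s/\gamma)$. We get a set $R_0$ with
$$|R_0|\le r\qquad\text{and}\qquad F_{E_{R_0\to0}}(\ell)<1-\gamma.$$
But some label avoids $R_0$. At log-odds $\ell$, each record of that label is absent with probability at most $e^{-\ell}=\gamma/s$. So the whole label is present with probability at least $1-\gamma$, a contradiction.

We may therefore apply Lemma 5.4 to $E$, now with $\ell=(r+2)\ln(s/\gamma)$. We get a set $T$ with
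$$|T|\le r(r+2)\qquad\text{and}\qquad F_{E_{T\to1}}(-\ell)>\gamma.$$
At log-odds $-\ell$, the probability that any coordinate of $W\setminus T$ is present is at most $|W|e^{-\ell}\le\gamma$. Hence $E_{T\to1}$ contains the empty set. This means that $T\in D$. □

*Proof of Theorem 5.2.* Assume (4), and let $h=h(A)\ge1$. Put $s=2h$ and $r=\lceil g\ln(2h/\gamma)\rceil$. We claim that $h\le r(r+3)$.

Suppose not. Choose a restriction $D$ with $a(D)\ge h$ and $b(D)\ge h$. The conclusion of Lemma 5.5 fails for $D$, and so must its hypothesis. Thus there is a set $R$ of at most $r$ coordinates such that $E=D_{R\to0}$ has $a(E)>2h$. Also,
$$b(E)\ge h-r>r(r+2). \tag{6}$$

Let $T$ be any set of at most $r$ coordinates of $E$. Then $a(E_{T\to1})>2h-r>h$. By the definition of $h(A)$, this forces $b(E_{T\to1})\le h$. In other words, $E^*$ satisfies the hypothesis of Lemma 5.5. Therefore $b(E)=a(E^*)\le r(r+2)$, contradicting (6). The claim follows.

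Using $\ln^2x\le16\sqrt x$ for $x\ge1$, we obtain
$$h\le4r^2\le16g^2\ln^2(2h/\gamma)\le256\,g^2\sqrt{2h/\gamma}.$$
Hence $h\le2^{17}g^4/\gamma\le\exp(C_\gamma/\varepsilon)$ for a suitable $C_\gamma$. □

### 5.3. The Dichotomy

**Corollary 5.6.** *Under the hypotheses of Theorem 5.2, one $\varepsilon$-DP noisy count can cause a $\gamma$-to-$(1-\gamma)$ breach of $A$. For some database in $A$ of positive prior probability, it does so with probability greater than $1/2$.*

*Proof.* Let $D=A|S$ and $\theta$ be as in the theorem. Let the user know the fixed coordinates of $S$ and give log-odds $\theta$ to the others. Let the actual database be the largest world of $S$, which belongs to $A$. With probability greater than $1/2$ the noise is nonnegative. The posterior is then $P^\varepsilon$, by Example 2.3. □

The exponential dependence on $1/\varepsilon$ in Theorem 5.2 cannot be improved.

**Proposition 5.7.** *For every $h\ge1$ there is an up-set $A$ with $h(A)=h$ and $\mathrm{Abs}_\varepsilon(A)\le\varepsilon(1+\ln h)$ for all $\varepsilon>0$.*

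*Proof.* Take $h$ disjoint blocks of $h$ records, and let $A$ say that some block is entirely present. Then $a(A)=b(A)=k(A)=h$, so $h(A)=h$.

Fix a product prior $P$. Let $p_i(u)$ be the parameters of $P^u$, and let $v_j(u)$ be their product over block $j$. With $0\ln(1/0)=0$, we have
$$v_j'=v_j\sum_{i\in\text{block }j}(1-p_i(u))\le v_j\ln(1/v_j)\le v_j\ln h+1/h.$$
The quantity $\sum_jv_j\prod_{l\ne j}(1-v_l)$ is a probability. Hence
$$\frac{d}{du}P^u[A]=\sum_jv_j'\prod_{l\ne j}(1-v_l)\le\ln h+1.$$
Integrate over $[0,\varepsilon]$ and apply Lemma 2.4. □

**Theorem 5.8.** *Let $\mathcal A$ be a family of nonempty up-sets, on arbitrary numbers of records. Against product priors, the following are equivalent.*

*(1) The settling numbers of the members of $\mathcal A$ are bounded.*

*(2) $\sup_{A\in\mathcal A}\mathrm{Abs}_\varepsilon(A)\to0$ as $\varepsilon\to0$.*

*(3) For all $\varepsilon>0$ and $\rho_2\in(0,1)$ there is $\rho_1\in(0,\rho_2)$ such that no $\varepsilon$-DP strategy causes a $\rho_1$-to-$\rho_2$ breach of a member of $\mathcal A$.*

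*(4) For some $\varepsilon>0$ and some $0<\rho_1<\rho_2<1$, no $\varepsilon$-DP strategy causes such a breach.*

*Proof.* By Theorem 5.1, (1) implies (2) and (3). Each of these implies (4).

Assume (4). Decreasing $\varepsilon$ preserves the assumption, so let $\varepsilon\le1$. Put $\gamma=\min(\rho_1,1-\rho_2)$, which is less than $1/2$. Corollary 5.6 gives $h(A)\le\exp(C_\gamma/\varepsilon)$ for every $A\in\mathcal A$. □

*Remark 5.9.* Monotonicity is needed for the implication from (4) to (1). Parity has settling number $n$, yet its relative gain is at most $\max(2,e^\varepsilon)$ by Theorem 4.2.

## 6. Secrets Given by Queries

Fix a finite relational schema, with relations of positive arity and no constants. Let $q$ be a satisfiable Boolean query that is preserved under homomorphisms of finite databases. Examples include unions of conjunctive queries and Datalog queries without negation or inequalities.

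The possible records are the facts over a domain of size $N$. Let $A_N$ be the up-set of databases that satisfy $q$. Let $m(q)$, possibly infinite, be the supremum of the number of facts in an inclusion-minimal model of $q$.

There are finitely many databases with a bounded number of facts, up to renaming. So $m(q)$ is finite exactly when $q$ is equivalent to a finite union of conjunctive queries. For a single conjunctive query, $m(q)$ is the number of atoms in its core.

**Theorem 6.1.** *For such a query $q$, and against product priors, the following hold.*

*(a) If $q$ is equivalent to a union of conjunctive queries, then $\mathrm{Rel}_\varepsilon(A_N)=e^{\varepsilon m(q)}$ for all sufficiently large $N$ and all $\varepsilon>0$.*

*(b) Otherwise, for every $\varepsilon>0$ and $\gamma\in(0,1/2)$, and all sufficiently large $N$, one $\varepsilon$-DP noisy count can cause a $\gamma$-to-$(1-\gamma)$ breach of $A_N$.*

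*Proof.* Part (a) follows from Proposition 3.3 and Theorem 4.2.

For (b), take a minimal model $X$ with $m$ facts. For large $N$, the domain holds $m$ disjoint copies of $X$. Let $D$ be the restriction that leaves the facts of these copies free and makes all other facts absent. Each copy satisfies $q$, so $b(D)\ge m$.

Identifying the copies maps every member of $D$ homomorphically onto a subset of $X$. That subset satisfies $q$, so by minimality it is all of $X$. Thus $a(D)\ge m$, and $h(A_N)\ge m$. Since $m$ can be arbitrarily large, Corollary 5.6 applies, with parameter $\min(\varepsilon,1)$. □

For example, let the database be a directed graph of contacts. Confidence that it has a closed walk of length three can grow by a factor of at most $e^{3\varepsilon}$, whatever its size. Confidence that it has a directed cycle can go from almost 0 to almost 1.

## 7. Conclusion

An online auditor who protects each record against independent priors also protects many properties of the whole database. The repair number governs relative gain for all properties. The settling number decides which families of monotone properties are safe from breaches. In both cases a question about all priors and all differentially private strategies has an answer in terms of possible worlds alone.

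Three questions remain open. We do not know whether the factor $h2^h$ in Theorem 5.1 can be replaced by a polynomial in $h$. We have no necessary and sufficient condition for small absolute gain when the secret is not monotone. Finally, it would be useful to characterize the secrets that are protected when only transcripts likely under the user's prior are counted.
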